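# RIGIDITY AND UNIVERSALITY OF SOLUTION SETS IN LOCATION PROBLEMS WITH NEGATIVE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sets can be solution sets of a location problem whose objective function is a sum of Euclidean distances with weights of both signs. If the targets are points and the constraint set is a ball, then every nonempty compact real algebraic set occurs, up to polynomial isomorphism. Without the ball, the problem is rigid. Its local solution set has dimension at most one in every $\mathbb R^n$, and in the plane this set is finite unless the targets lie on a line or a circle. We also prove that, when the weights sum to zero, deciding whether a solution exists is complete for the existential theory of the reals.

**Key words.** Fermat-Torricelli problem, attraction and repulsion, d.c. programming, solution set, universality, existential theory of the reals.

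## 1. Introduction and Problem Formulation

A positively weighted sum of distances to noncollinear points has exactly one minimizer; see, e.g., Kuhn [10]. Negative weights, which model sites that a facility should avoid, destroy the convexity behind this fact. The resulting problem with attraction and repulsion was studied by Tellier and Polanski [15], Drezner and Wesolowsky [6], and Chen, Hansen, Jaumard and Tuy [5]. Jalal and Krarup [8] solved the case of three points.

An, Nam and Yen [2] extended the model to sets. Given nonempty closed convex sets $\Omega_i,\Theta_j,S\subset\mathbb R^n$ and positive weights $\alpha_i,\beta_j$, they considered
$$\min\Big\{\sum_{i=1}^p\alpha_i d(x;\Omega_i)-\sum_{j=1}^q\beta_j d(x;\Theta_j)\ \Big|\ x\in S\Big\},\tag{1.1}$$
where $d$ is the Euclidean distance. When all the targets are singletons, this becomes
$$\min\Big\{f(x):=\sum_{i=1}^N w_i\|x-a_i\|\ \Big|\ x\in S\Big\},\tag{1.2}$$
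with distinct points $a_i$ and nonzero real weights $w_i$. We assume throughout that $n\ge2$.

Two qualitative questions are left unresolved in [2]. The solution set is described there for $p=q=1$, where it may contain rays and may be disconnected, but not for more targets. Also, in the *balanced case* $\sum_i w_i=0$, only sufficient conditions for existence and for nonexistence are obtained. We address both questions.

First, we show that solution sets are *universal*. This is our main result:

> *Every nonempty compact real algebraic set is polynomially isomorphic to the solution set of a problem (1.2) in which $S$ is a ball and all the attracting points lie outside $S$* (Theorem 5.2).

Point targets with a ball constraint form the model tested numerically in [2, Example 5.4]. Every closed smooth manifold therefore occurs as a solution set of this model. For general compact convex semialgebraic $S$, we determine exactly which topological spaces occur (Corollary 5.3).

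Second, we show that the ball is essential:

> *If $S=\mathbb R^n$, the local solutions of (1.2) form a finite union of points and analytic arcs, whatever the dimension and the weights* (Theorem 4.3).

Arcs can occur only if one of finitely many explicit equalities holds. In the plane, they occur only if all the targets lie on one line or circle, which then contains the arcs (Theorem 4.4).

Third, we show that deciding existence in the balanced case is $\exists\mathbb R$-complete, that is, as hard as deciding the solvability of arbitrary polynomial systems over the reals (Theorem 3.3). Unless $\mathrm P=\mathrm{NP}$, the conditions of [2] cannot be completed to a criterion that is checkable in polynomial time. A solution may also exist only at a doubly exponential distance from the targets.

Universality theorems go back to Mnëv's work on point configurations [11]. For the Fermat-Torricelli problem, Bajaj [3] showed that the minimizer need not be expressible by radicals, but we know of no earlier universality result. Our main new tool is a nonnegative linear combination of square roots of affine functions whose zero set is curved (Lemma 5.1).

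The work closest to Section 4 is that of Enciso and Peralta-Salas [7]. They proved that point charges $q_i$ in $\mathbb R^3$ have finitely many equilibria at which $\sum_iq_i\|x-a_i\|^{-3}\ne0$. We borrow their method of passing to a compact Riemann surface, lifting to a paraboloid, and locating poles. Two things are added here. Iterated Laplacians remove the nonvanishing assumption at local minimizers. The poles, which in our setting do occur, are then used to determine the curves.

Section 2 collects the results that we quote. Solution existence is treated in Section 3, rigidity in Section 4, and universality in Section 5. These three sections can be read independently.

## 2. Preliminaries

The closed ball with center $a$ and radius $r$ is denoted by $\mathbb B(a;r)$. For real algebraic geometry we refer to [4].

By the Tarski-Seidenberg theorem, the solution set and the local solution set of (1.2) are semialgebraic whenever $S$ is. A *Nash arc* is a nonconstant real-analytic semialgebraic map defined on an open interval. Every semialgebraic set is a finite union of points and of Nash manifolds that are Nash diffeomorphic to open cubes. Hence all but finitely many of its points lie on Nash arcs contained in it.

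Every compact semialgebraic set is homeomorphic to a finite simplicial complex. By the Nash-Tognoli theorem, every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set.

**Proposition 2.1** (A case of Schmüdgen's theorem [14]). *A polynomial that is positive on a compact real algebraic set $Z$ coincides on $Z$ with a sum of squares of polynomials.*

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains $\mathrm{NP}$.

**Proposition 2.2** (See [1]). *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $z_i=1$, $z_i+z_j=z_l$ and $z_iz_j=1$ has a solution in $[1/2,2]^k$.*

**Proposition 2.3** (A consequence of the main theorem of [9]). *There is an absolute constant $c$ with the following property. Let $G$ be a polynomial of degree at most four in $k$ variables, with integer coefficients bounded in absolute value by $2^\tau$, where $\tau\ge1$. Then the minimum of $G$ on $[-3,3]^k$ is either zero or at least $2^{-\tau2^{ck}}$ in absolute value.*

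**Proposition 2.4** (See [2, Lemma 3.9]). *If $\sum_iw_i=0$ in (1.2), then*
$$\liminf_{\|x\|\to\infty}f(x)=-\Big\|\sum_iw_ia_i\Big\|.$$

## 3. Solution Existence in the Balanced Case

In this section $S=\mathbb R^n$, the data are rational, and $n$ is part of the input. We plant a quartic form in the Taylor expansion of $f$ at a point, and then send that point to infinity by an inversion.

The use of quartic forms to make local optimality hard is due to Murty and Kabadi [12]. The $\exists\mathbb R$-hardness of one strict inequality of bounded degree is known; see [13]. We include a proof for degree four, based on the standard device of repeated squaring.

**Lemma 3.1.** *For every integer $L\ge1$, the polynomial*
$$R_L(y,u):=\Big(y_1-\frac18\Big)^2+\sum_{j=1}^{L-1}(y_{j+1}-y_j^2)^2+u^2(1+y_L^2)-\frac14uy_L$$
*satisfies $-2^{-2^L-1}\le\inf R_L<0$. Moreover, it is $\exists\mathbb R$-hard to decide whether a rational quartic form takes a negative value.*

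**Proof.** Let $\eta^2$, with $\eta\ge0$, be the sum of the first $L$ squares in $R_L$. Then
$$\min_uR_L(y,u)=\eta^2-\frac{y_L^2}{64(1+y_L^2)}.$$
This is negative when $\eta=0$.

Suppose it is negative at some $y$. Then $8\eta<\min\{1,|y_L|\}$. The numbers $b_j:=2|y_j|$ satisfy $b_1\le1/2$ and
$$b_{j+1}\le \tfrac12b_j^2+2\eta\le\max\{b_j^2,4\eta\}.$$
By induction, $b_j\le\max\{2^{-2^{j-1}},4\eta\}$. Since $b_L>4\eta$, we get $b_L\le2^{-2^{L-1}}$, which gives the lower bound.

Now take a system as in Proposition 2.2. Add variables $s_i$ and the equations $(2z_i-1)(2-z_i)=2s_i^2$, and let $G$ be the sum of the squared residuals of all the equations. Then $G$ has a zero exactly when the given system has a solution in $[1/2,2]^k$. Also, $G\ge1$ outside $[-3,3]^{2k}$.

By Proposition 2.3 we can compute an integer $L$, polynomial in the input size, such that $G$ either has a zero or is everywhere at least $2^{-2^L}$. Thus $G(z,s)+R_L(y,u)$ takes a negative value exactly when the system is solvable. The same holds for its homogenization. $\square$

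**Lemma 3.2.** *There is an integer $n_0$ with the following property. Given a rational quartic form $Q$ in $n\ge n_0$ variables, one can compute in polynomial time a rational $\varepsilon\in(0,1]$ and a function*
$$F(x)=\sum_iw_i\big(\|x-a_i\|-\|a_i\|\big)$$
*with rational data and $\|a_i\|\in\{1,\frac12,\frac14\}$, such that $F(x)=\varepsilon Q(x)+O(\|x\|^6)$ as $x\to0$ and*
$$F(x)\ge\varepsilon Q(x)+\tfrac12\|x\|^6\quad(\|x\|\le1),\qquad F(x)\ge\tfrac12\|x\|\quad(\|x\|\ge1).\tag{3.1}$$

**Proof.** For a unit vector $u$, define
$$\psi_u(x)=\|x-u\|+\|x+u\|-2,$$
$$\chi_u(x)=\psi_u(2x)-4\psi_u(x),\qquad \omega_u(x)=\chi_u(2x)-16\chi_u(x).$$
These are functions $\psi,\chi,\omega$ of $s=\|x\|$ and $c=\langle u,x\rangle/s$ alone. The function $\psi(s,c)$ is even in each variable and analytic near $\{0\}\times[-1,1]$, with
$$\psi(s,c)=(1-c^2)s^2-\tfrac14(5c^4-6c^2+1)s^4+O(s^6).$$
Hence $\omega=O(s^6)$, and the leading term of $\chi_u$ is
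$$C_u(x):=-3\big(5\langle u,x\rangle^4-6\|x\|^2\langle u,x\rangle^2+\|x\|^4\big).$$

Put $\theta(s)=\min\{s^6,s\}$. There is an absolute integer constant $M$ such that
$$|\chi_u-C_u|\le Ms^6\quad(s\le1),\qquad|\chi_u|\le Ms\quad(s\ge1),\tag{3.2}$$
$$|\omega(s,c)-\omega(s,0)|\le Mc^2\theta(s).\tag{3.3}$$
Indeed, (3.2) is clear. For $|c|\ge1/2$, (3.3) follows from $\omega=O(\theta)$. For $|c|\le1/2$, the function $\omega$ is smooth and even in $c$. There $\partial_c^2\omega$ is bounded, and it is $O(s^6)$ as $s\to0$, so Taylor's formula gives (3.3).

Next we bound $\omega(s,0)$ from below. The identity
$$\sqrt{1+s^2}-1=\frac1\pi\int_1^\infty\frac{s^2}{s^2+v}\,\frac{\sqrt{v-1}}v\,dv$$
yields
$$\omega(s,0)=\frac2\pi\int_1^\infty\frac{2880\,s^6}{(v+s^2)(v+4s^2)(v+16s^2)}\,\frac{\sqrt{v-1}}v\,dv>0\qquad(s>0).$$
Moreover, $\omega(s,0)/s^6\to360$ as $s\to0$, and $\omega(s,0)/s\to56$ as $s\to\infty$. So $\omega(s,0)\ge\kappa\theta(s)$ for an absolute constant $\kappa>0$. The values of $c^2$ for the coordinate vectors $e_1,\dots,e_n$ sum to one. Therefore, with $n_0\ge\max\{4,(M+1)/\kappa\}$,
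$$\sum_{j=1}^n\omega_{e_j}(x)\ge(\kappa n-M)\theta(s)\ge\theta(s).\tag{3.4}$$

We have $C_u=-3T(\langle u,\cdot\rangle^4)$, where
$$T=5-\tfrac12\|x\|^2\Delta+\tfrac1{24}\|x\|^4\Delta^2.$$
Every quartic form can be written as $H_4+\|x\|^2H_2+\|x\|^4H_0$ with $H_j$ harmonic and homogeneous of degree $j$. The operator $T$ multiplies these three terms by $5$, $1-n$ and $(n-1)(n-3)/3$, respectively. Thus $T$ is invertible.

Rational points are dense in the unit sphere of $\mathbb R^4$. So we can fix finitely many of them whose associated fourth powers span the quartic forms in four variables. Copying them into every set of four coordinates gives $O(n^4)$ rational unit vectors $u$ for which the $C_u$ span all quartic forms on $\mathbb R^n$.

Solve the linear system $Q=\sum_uc_uC_u$, and set
$$\varepsilon=\Big(1+2M\sum_u|c_u|\Big)^{-1},\qquad F=\sum_j\omega_{e_j}+\varepsilon\sum_uc_u\chi_u.$$
This function has the required form and expansion, and (3.1) follows from (3.2) and (3.4). $\square$

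**Theorem 3.3** (Complexity of existence and optimality). *For problem (1.2) with $S=\mathbb R^n$ and rational data, both of the following questions are $\exists\mathbb R$-complete:*

(i) *Given that $\sum_iw_i=0$, does the problem have a solution?*

(ii) *Given a rational point $\bar x$, is there $x$ with $f(x)<f(\bar x)$?*

*Question (ii) remains hard when $\nabla f(\bar x)=0$ and $\bar x$ is known to be either a global solution or not a local solution.*

**Proof.** By Proposition 2.4 and continuity, a balanced problem has a solution if and only if $f(x)\le-\|\sum_iw_ia_i\|$ for some $x$. Introducing variables $r_i\ge0$ with $r_i^2=\|x-a_i\|^2$ shows that both questions belong to $\exists\mathbb R$.

For hardness, take a rational quartic form $Q$, add unused variables so that $n\ge n_0$, and let $F$ be given by Lemma 3.2. If $Q\ge0$, then $F(x)>0=F(0)$ for all $x\ne0$. If $Q(x)<0$ for some $x$, then $F(tx)<0$ for all small $t>0$. By Lemma 3.1, this proves the assertions about (ii), with $\bar x=0$.

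Write $y^*=y/\|y\|^2$ and consider the balanced objective function
$$\tilde f(y):=\sum_iw_i\|a_i\|\big(\|y-a_i^*\|-\|y\|\big).\tag{3.5}$$
Its data are rational. Since $\|y\|\,\|y^*-a\|=\|a\|\,\|y-a^*\|$, we have $\tilde f(y)=\|y\|F(y^*)$ for $y\ne0$. Hence $\tilde f(y)\to0$ as $\|y\|\to\infty$. By (3.1) and continuity, $\tilde f(0)\ge1/2$.

If $Q\ge0$, then $\tilde f$ is everywhere positive and does not attain its infimum $0$. Otherwise $\tilde f$ takes a negative value, and so it attains its infimum. This proves (i). $\square$

**Corollary 3.4.** *For every $L$, one can construct in time polynomial in $L$ a balanced problem with rational data and targets in $\mathbb B(0;4)$ that has a solution, but has none of norm at most $2^{2^{L-1}}$.*

**Proof.** Use (3.5), with $Q$ the homogenization of $R_L$. A solution $y$ exists, and every solution satisfies $F(y^*)<0$. Since $Q(x)\ge-2^{-2^L-1}\|x\|^4$, (3.1) gives $\|y^*\|^2<2^{-2^L}$. $\square$

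For $S=\mathbb R^n$, an exact outer step of the d.c. algorithm of [2] with parameter $\lambda$ has length at most $\sum_i|w_i|/\lambda$. For fixed $\lambda$ and a starting point in $\mathbb B(0;4)$, that algorithm therefore needs a number of steps doubly exponential in $L$ to approach a solution of these problems.

## 4. Solution Sets in the Unconstrained Case

Here $S=\mathbb R^n$ and the data are arbitrary real numbers. The function $f$ is analytic on the connected set $D:=\mathbb R^n\setminus\{a_1,\dots,a_N\}$. Put
$$U_k(x):=\sum_iw_i\|x-a_i\|^{1-2k}.$$
Then $U_0=f$ and $\Delta U_k=(1-2k)(n-1-2k)U_{k+1}$.

**Lemma 4.1.** *Let $\gamma$ be a Nash arc in $D$ consisting of local solutions. Then there is $m\ge1$ such that $\nabla U_{m-1}$ vanishes along $\gamma$, while $U_m$ does not vanish identically along $\gamma$.*

**Proof.** The function $f$ is not differentiable at $a_1$. It is therefore not constant on $D$, nor on any open subset of $D$. At a local solution $\bar x\in D$, the lowest nonzero homogeneous term $H$ in the Taylor series of $f-f(\bar x)$ is nonnegative. So it has an even degree $2m(\bar x)$.

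The average of $H$ over all rotations is a positive multiple of $\|x\|^{2m(\bar x)}$. Since $\Delta$ commutes with rotations,
$$\Delta^{m(\bar x)}f(\bar x)=\Delta^{m(\bar x)}H>0.$$

Let $m$ be the least value of $m(\bar x)$ on $\gamma$. All derivatives of $f$ of order $2m-1$ vanish along $\gamma$, and hence so does $\nabla\Delta^{m-1}f$. Also, $\Delta^mf>0$ at some point of $\gamma$. Finally, $\Delta^{m-1}f$ and $\Delta^mf$ are constant multiples of $U_{m-1}$ and $U_m$. Both constants are nonzero because $\Delta^mf\not\equiv0$. $\square$

We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^n$. For vectors $X=(X_0,X',X_\infty)$ and $Y=(Y_0,Y',Y_\infty)$ in $\mathbb C\times\mathbb C^n\times\mathbb C$, set
$$[X,Y]:=X_0Y_\infty+X_\infty Y_0-2\langle X',Y'\rangle.$$
On real vectors this form has signature $(1,n+1)$. Put $\hat x:=(1,x,\langle x,x\rangle)$, $A_i:=\hat a_i$ for $i\ge1$, and $A_0:=(0,0,1)$. Then
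$$[\hat x,\hat x]=0,\qquad[\hat x,A_0]=1,\qquad[\hat x,A_i]=\langle x-a_i,x-a_i\rangle\quad(i\ge1).$$
In particular, $[A_i,A_i]=0$, and $[A_i,A_j]>0$ for $i\ne j$. It follows that

$(*)$ for $i\neq j$, the form is negative definite on the real vectors orthogonal to $A_i+A_j$.

**Lemma 4.2.** *Let $K\subset\{0,\dots,N\}$. If a nonzero vector $Y$ belongs to the complex span of $\{A_i\mid i\in K\}$ and is orthogonal to this span, then $K$ is a singleton.*

**Proof.** The real and imaginary parts of $Y$ belong to the span and are orthogonal to it, hence also to themselves. If $K$ contained two indices, both parts would vanish by $(*)$. $\square$

Let $\gamma$ be a Nash arc in $D$. Its coordinates and the functions $\|\gamma-a_i\|$ generate a field of transcendence degree one over $\mathbb C$. This is the field of meromorphic functions of a compact connected Riemann surface $C$; compare [7, Lemma 2.1]. We denote the generators by $x=(x_1,\dots,x_n)$ and $r_1,\dots,r_N$.

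A rational identity in these functions holds on $C$ exactly when it holds along $\gamma$. The finite values of $x$ lie in the Zariski closure of $\gamma$ in $\mathbb C^n$, which is an irreducible curve.

Set $X:=\hat x$ and $r_0:=1$. Let $\zeta\in C$, let $\tau$ be a local coordinate vanishing at $\zeta$, and let $e(\zeta)\ge0$ be the largest pole order of a coordinate of $X$ there. Then $X_\zeta:=\tau^{e(\zeta)}X$ is holomorphic and nonzero at $\zeta$. Define
$$\nu_i(\zeta):=\operatorname{ord}_\zeta[X_\zeta,A_i]=e(\zeta)+2\operatorname{ord}_\zeta r_i\ge0\qquad(0\le i\le N).\tag{4.1}$$

**Theorem 4.3** (Rigidity). *Consider problem (1.2) with $S=\mathbb R^n$.*

(i) *All but finitely many local solutions lie on a union of at most $N2^{N-1}$ irreducible algebraic curves. Thus the local solution set and the solution set are finite unions of points and analytic arcs.*

(ii) *At all but finitely many local solutions, $\nabla^2f$ has rank $n-1$.*

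(iii) *If there are infinitely many local solutions, then for some $i$ and some signs $\sigma_j\in\{-1,1\}$,*
$$\Big\|\sum_{j\ne i}\sigma_jw_j\frac{a_i-a_j}{\|a_i-a_j\|}\Big\|=|w_i|.\tag{4.2}$$

**Proof.** All but finitely many local solutions lie on Nash arcs of local solutions in $D$. Let $\gamma$ be such an arc, and take $m$ from Lemma 4.1. On $C$, put $\lambda_i:=w_ir_i^{1-2m}$ and $\Lambda:=\sum_{i=1}^N\lambda_i$. Then $\Lambda\not\equiv0$. As $\nabla U_{m-1}$ vanishes along $\gamma$, the function $U_{m-1}$ has a constant value $t$ there. Thus
$$\sum_{i=1}^N\lambda_i(x-a_i)=0,\qquad\sum_{i=1}^N\lambda_ir_i^2=t.\tag{4.3}$$
Expanding $r_i^2$, we combine these identities into
$$\Lambda X=\sum_{i=1}^N\lambda_iA_i-tA_0.\tag{4.4}$$

If $\Lambda X$ were constant, its first coordinate $\Lambda$ would be a nonzero constant, and $x$ would be constant. Hence $\Lambda X$ has a pole $\zeta\in C$.

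Let $K:=\{i\ge1\mid\nu_i(\zeta)>0\}$. For $i\notin K$, (4.1) gives $\operatorname{ord}_\zeta r_i\le0$, so $\lambda_i$ is holomorphic at $\zeta$. By (4.4), the leading Laurent coefficient of $\Lambda X$ belongs to the span of $\{A_i\mid i\in K\}$. This coefficient is a nonzero multiple of $X_\zeta(\zeta)$, which is orthogonal to the same span.

By Lemma 4.2, $K=\{i\}$ for some $i$, and $X_\zeta(\zeta)$ is a multiple of $A_i$. Consequently,
$$e(\zeta)=0,\qquad x(\zeta)=a_i,\qquad r_i(\zeta)=0,\qquad r_j(\zeta)=\sigma_j\|a_i-a_j\|\quad(j\ne i)$$
for some signs $\sigma_j$. If $m\ge2$, exactly one term of the second sum in (4.3) has a pole at $\zeta$, which is impossible. So $m=1$.

Using principal square roots, define near $a_i$ in $\mathbb C^n$ the holomorphic map
$$G(\xi):=\sum_{j\ne i}\sigma_jw_j\frac{\xi-a_j}{\sqrt{\langle\xi-a_j,\xi-a_j\rangle}}.$$
Near $\zeta$, the first identity in (4.3) reads
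$$w_i(x-a_i)+r_iG(x)=0.\tag{4.5}$$
It follows that $\langle G(x),G(x)\rangle=w_i^2$. Evaluating at $\zeta$ gives (4.2), and (iii) is proved.

By the implicit function theorem, the equation $w_i(\xi-a_i)+sG(\xi)=0$ determines a unique holomorphic germ $\xi(s)$ with $\xi(0)=a_i$. This germ depends only on $i$ and $\sigma$, and it is nonconstant because $G(a_i)\ne0$.

By (4.5), $x=\xi(r_i)$ near $\zeta$. The nonconstant function $r_i$ is an open map, so the Zariski closure of $\gamma$ contains $\xi(s)$ for all small $s$. Two distinct irreducible curves have a finite intersection. The closure is therefore determined by the pair $(i,\sigma)$. There are $N2^{N-1}$ such pairs, which proves (i).

Finally, along $\gamma$ the Hessian of $f$ equals
$$H=\sum_jw_jr_j^{-1}(I-u_ju_j^\top),\qquad u_j:=\frac{x-a_j}{r_j}.$$
All the $u_j$ are holomorphic at $\zeta$; for $j=i$ this follows from (4.5). The value of $r_iH$ at $\zeta$ is $w_i(I-u_i(\zeta)u_i(\zeta)^\top)$, which has rank at least $n-1$. Some minor of $H$ of order $n-1$ is thus a nonzero analytic semialgebraic function along $\gamma$, and it has finitely many zeros. On the other hand, $H\gamma'=0$. By (i), finitely many arcs cover all but finitely many local solutions, so (ii) follows. $\square$

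We say that the targets are in *general position* if any $n+1$ or fewer of the vectors $A_0,\dots,A_N$ are linearly independent. Any three of these vectors are independent, since their Gram matrix has zero diagonal and positive entries elsewhere. Thus *every planar configuration is in general position*. In $\mathbb R^3$, the condition says that no three targets are collinear and no four are concyclic.

**Theorem 4.4.** *Suppose that $n=2$ or, more generally, that the targets are in general position. If $\nabla f$ has infinitely many zeros in $D$, then one line or circle contains all the targets and all but finitely many of these zeros. In particular, if $n\ge3$, $N\ge4$ and the targets are in general position, then there are finitely many local solutions for every choice of the weights.*

**Proof.** Let $\gamma$ be a Nash arc of zeros of $\nabla f$, and let $t$ be the value of $f$ on it. Identities (4.3) and (4.4) hold with $m=1$, although we do not yet know that $\Lambda\not\equiv0$. With $w_0:=-t$ and $J:=\{i\ge0\mid w_i\ne0\}$, they give
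$$\Lambda X=\sum_{i\in J}\frac{w_i}{r_i}A_i,\qquad\sum_{i\in J}w_ir_i=0.\tag{4.6}$$
Put $\delta:=\sum_{\zeta\in C}e(\zeta)>0$. A nonzero meromorphic function has as many zeros as poles. Hence, for a constant vector $Y$,
$$\sum_{\zeta\in C}\operatorname{ord}_\zeta[X_\zeta,Y]=\delta\qquad\text{whenever }[X,Y]\not\equiv0.\tag{4.7}$$
In particular, $\sum_\zeta\nu_i(\zeta)=\delta$ for every $i$.

Fix $\zeta$ for which $K:=\{i\in J\mid\nu_i(\zeta)>0\}$ is nonempty. We claim that the vectors $A_i$, $i\in K$, are independent. Otherwise, general position forces them to span a space of dimension at least $n+1$. The vector $X_\zeta(\zeta)$ is orthogonal to this space, so it is a multiple of a real vector. It is also orthogonal to itself, contrary to $(*)$.

The $i$th term of the first sum in (4.6) has order $(e(\zeta)-\nu_i(\zeta))/2$. By the claim, the terms of lowest order do not cancel. So $X_\zeta(\zeta)$ lies in the span of $\{A_i\mid i\in K\}$, and Lemma 4.2 gives $K=\{i\}$.

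Thus $\Lambda X$ is the product of $X_\zeta$ and a scalar function of order $(e(\zeta)-\nu_i(\zeta))/2$. If $[A_i,Y]=0$, then $[\Lambda X,Y]$ has order at least $e(\zeta)/2$ by (4.6). Therefore
$$\operatorname{ord}_\zeta[X_\zeta,Y]\ge\tfrac12\nu_i(\zeta)\qquad\text{whenever }[A_i,Y]=0.\tag{4.8}$$

We have shown that the functions $\nu_i$, $i\in J$, have disjoint nonempty supports. No two of the corresponding $r_i$ are proportional, so the second identity in (4.6) forces $|J|\ge3$.

Choose distinct $i,j,k\in J$, and let $W$ be the span of $A_i,A_j,A_k$. If $Y$ is orthogonal to $W$, then (4.8) makes the sum in (4.7) at least $3\delta/2$. Hence $[X,Y]\equiv0$. It follows that $\hat\gamma$ takes its values in $W$.

The lifts of three distinct points of $\gamma$ are independent, so they span $W$. Consequently $W$ does not depend on the chosen triple, and it contains $A_1,\dots,A_N$.

The set $\Gamma:=\{x\in\mathbb R^n\mid\hat x\in W\}$ is the intersection of all the spheres and hyperplanes through $a_i,a_j,a_k$, where $a_0$ is read as the point at infinity. It is therefore a line or a circle, and it contains $\gamma$ and all the targets. It is also independent of $\gamma$. For $N\ge3$ it is determined by $a_1,a_2,a_3$, and for $N=2$ it is the line through $a_1$ and $a_2$.

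For the last assertion, note that $W$ cannot contain four independent vectors. $\square$

**Example 4.5.** Let $a,b,c$ be the vertices of an equilateral triangle in $\mathbb R^n$. By Ptolemy's inequality,
$$\|x-a\|+\|x-b\|-\|x-c\|\ge0.$$
Equality holds exactly on the arc of the circumcircle that joins $a$ to $b$ and avoids $c$. So the dimension bound in Theorem 4.3 is sharp, and circles do occur in Theorem 4.4.

**Example 4.6.** In $\mathbb R^3$, let $f(x)=\|x-e_3\|+\|x+e_3\|+\varepsilon h(x)$, where
$$h(x)=\|x-e_1\|+\|x+e_1\|-\|x-e_2\|-\|x+e_2\|.$$
Let $\rho$ be the distance from $x$ to the third axis. The first two terms of $f$ sum to at least $2\sqrt{1+\rho^2}$. Both $h$ and $\nabla h$ vanish on the axis, and $h=O(\min\{\rho^2,\rho\})$ uniformly. For small $\varepsilon>0$, the solution set is therefore the segment $[-e_3,e_3]$. The six targets lie on no line or circle, so general position cannot be omitted from Theorem 4.4.

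We do not know whether the arcs in Theorem 4.3 must be straight or circular when the targets are not in general position.

## 5. Solution Sets in the Presence of a Ball

On a sphere, the squared distance to a point is an affine function. We therefore look for a nonnegative combination of square roots of affine functions whose zero set encodes multiplication.

**Lemma 5.1.** *There are finitely many real numbers $c_k$, linear forms $\ell_k$ on $\mathbb R^6$, and a neighborhood $O$ of the origin on which all the $1+\ell_k$ are positive, such that*
$$\Phi(y):=\sum_kc_k\sqrt{1+\ell_k(y)}\ge0\qquad(y\in O),$$
*with equality if and only if $y_l=y_1^l$ for $l=2,\dots,6$.*

**Proof.** *Step 1: functions that are stationary along the curve.* For a triple $T=(a,b,c)$ of distinct nonzero real numbers, write
$$r_T(u):=(1+au)(1+bu)(1+cu),\qquad r_T(u)^2=1+\sum_{l=1}^6E_l(T)u^l.$$
Put
$$\ell_T(y):=\sum_{l=1}^6E_l(T)y_l,\qquad R_T(t,u):=\frac{r_T(u)^2}{r_T(t)}.$$
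Call a finitely supported real family $(c_T)$ *admissible* if $\sum_Tc_TR_T=0$ in the field $\mathbb R(t,u)$. For such a family, let $\Phi=\sum_Tc_T\sqrt{1+\ell_T}$.

At $y=(t,t^2,\dots,t^6)$ with $t$ small, we have $\sqrt{1+\ell_T(y)}=r_T(t)$. Setting $u=t$ in the admissibility relation gives $\Phi(y)=0$. Taking the coefficient of $u^l$ gives
$$\partial_l\Phi(y)=\frac12\sum_Tc_T\frac{E_l(T)}{r_T(t)}=0.$$

Let $E:=(E_2,\dots,E_6)^\top$. The Hessian of $\Phi$ at the origin with respect to $y_2,\dots,y_6$ is
$$-\frac14\sum_Tc_TE(T)E(T)^\top.\tag{5.1}$$
It suffices to make this matrix positive definite. Indeed, use the coordinates $t=y_1$ and $\eta_l=y_l-y_1^l$, $2\le l\le6$. Taylor's formula gives $\Phi=\eta^\top M(t,\eta)\eta$, where $M$ is continuous and $2M(0,0)$ is the matrix (5.1).

*Step 2: separation.* The matrices (5.1) arising from admissible families form a linear space. Suppose that it contains no positive definite matrix. By the separation theorem, it is orthogonal to a nonzero positive semidefinite matrix $B=(B_{jl})_{2\le j,l\le6}$.

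Put $H(T):=E(T)^\top BE(T)$. Every linear relation among the $R_T$ then holds among the numbers $H(T)$. Hence there is an $\mathbb R$-linear functional $\mathcal L$ on $\mathbb R(t,u)$ with $\mathcal L(R_T)=H(T)$ for all $T$. No continuity of $\mathcal L$ will be needed. For $s\ne0$ and a polynomial $g(u)$, define
$$L_s(g):=\mathcal L\Big(\frac{s^2(1+su)^2g(u)}{1+st}\Big).$$

Let $v=b+c$, $z=bc$, and
$$g_{b,c}(u):=(1+bu)^2(1+cu)^2=1+2vu+(v^2+2z)u^2+2vzu^3+z^2u^4.$$
In the partial fraction expansion of $1/r_T(t)$, the coefficient of $1/(1+at)$ is $a^2/((a-b)(a-c))$, and similarly for $b$ and $c$. Applying $\mathcal L$ to $R_T$, we obtain
$$(a-b)(a-c)H(T)=L_a(g_{b,c})-\frac{a-c}{b-c}L_b(g_{a,c})-\frac{a-b}{c-b}L_c(g_{a,b}).\tag{5.2}$$

The left-hand side has the form $\sum_{j=0}^6h_j(v,z)a^j$ with polynomials $h_j$. For fixed $b$ and $c$, the last two terms on the right are polynomials in $a$ of degree at most three.

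Take $b>c>7$ and interpolate (5.2) at $a=1,\dots,7$. We find that $h_4$ and $h_6$ are linear combinations of $L_1(g_{b,c}),\dots,L_7(g_{b,c})$, with coefficients independent of $b$ and $c$. The corresponding pairs $(v,z)$ fill an open set. So, as polynomials,
$$h_4,\ h_6\in\mathcal V:=\operatorname{span}\{1,\ v,\ v^2+2z,\ vz,\ z^2\}.$$
Every member of $\mathcal V$ has degree at most two, and its coefficient of $z$ is twice its coefficient of $v^2$.

*Step 3: $B$ vanishes.* The coefficient of $a^2$ in $E(T)$ is
$$F=(1,\ 2v,\ v^2+2z,\ 2vz,\ z^2)^\top,$$
so $h_6=F^\top BF$. The part of degree four is $F_2^\top BF_2$, where $F_2=(0,0,v^2,2vz,z^2)^\top$, and it must vanish. Since $B$ is positive semidefinite, $BF_2=0$ for all $v,z$. Thus the last three rows and columns of $B$ are zero.

Now $h_6=B_{22}+4B_{23}v+4B_{33}v^2$. Membership in $\mathcal V$ forces $B_{33}=0$, and semidefiniteness then gives $B_{23}=0$.

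Hence $H=B_{22}E_2^2$, and the left-hand side of (5.2) equals
$$B_{22}(a^2-va+z)(a^2+4va+v^2+2z)^2.$$
Its coefficient of $a^4$ is $h_4=B_{22}(10v^2+5z)$. This belongs to $\mathcal V$ only if $B_{22}=0$. So $B=0$, a contradiction. $\square$

For $d\ge1$, let $V_d(z):=(z,z^{\otimes2},\dots,z^{\otimes d})$. We regard $V_d(z)$ as a point $x=(x^{(1)},\dots,x^{(d)})$ of the Euclidean space whose $l$th component consists of the symmetric tensors of order $l$. We use three elementary properties:

- The norm of $V_d(z)$ depends only on $\|z\|$.
- Every polynomial in $z$ of degree at most $d$ is an affine function of $V_d(z)$.
- The image of $V_d$ is defined by the quadratic equations $x^{(l+1)}=x^{(1)}\otimes x^{(l)}$.

**Theorem 5.2** (Universality). *Let $Z\subset\mathbb R^k$ be a nonempty compact real algebraic set. Then there are an integer $n$, a polynomial map $\pi:\mathbb R^k\to\mathbb R^{n-k}$, and a problem (1.2) whose solution set is exactly*
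$$\{(z,\pi(z))\mid z\in Z\}.$$
*In this problem $S$ is a ball, one repelling point is the center of $S$, and all the other targets lie outside $S$.*

**Proof.** *Step 1: placing $Z$ on a sphere.* Choose $R>\max_{z\in Z}\|z\|$. By Proposition 2.1, there is a polynomial map $g$ with $R^2-\|z\|^2=\|g(z)\|^2$ on $Z$. So the algebraic set $Z_1:=\{(z,g(z))\mid z\in Z\}$ lies on a sphere centered at the origin.

Let $d$ bound the degrees of finitely many equations defining $Z_1$. The set $Z_2:=V_d(Z_1)$ lies on a sphere centered at the origin of some $\mathbb R^m$, and it is defined by equations of degree at most two.

Finally, let $Z_3:=V_6(Z_2)\subset\mathbb R^n$. This set is the graph of a polynomial map over $Z$, and it lies on the boundary of a ball $S:=\mathbb B(0;\varrho)$ with $\varrho>0$. There are finitely many affine functions $\varphi_j$ such that
$$Z_3=\{x\mid x=V_6(x^{(1)}),\ \varphi_j(x)=0\text{ for all }j\}.\tag{5.3}$$

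*Step 2: a penalty function.* Choose a finite set $\Xi\subset\mathbb R^m$ such that, for each $l\le6$, the tensors $\xi^{\otimes l}$ with $\xi\in\Xi$ span the symmetric tensors of order $l$. With $\Phi$ from Lemma 5.1, put
$$\Psi(x):=\sum_{\xi\in\Xi}\Phi\big(\langle\xi,x^{(1)}\rangle,\dots,\langle\xi^{\otimes6},x^{(6)}\rangle\big)+\sum_j\Phi\big(0,\varphi_j(x),0,0,0,0\big).$$
After multiplying all the $\xi$ and $\varphi_j$ by a small positive number, we may assume that every argument of $\Phi$ lies in $O$ when $x\in S$. Then $\Psi\ge0$ on $S$.

Equality holds exactly when all the $\varphi_j(x)$ vanish and
$$\langle\xi^{\otimes l},\,x^{(l)}-(x^{(1)})^{\otimes l}\rangle=0\qquad(\xi\in\Xi,\ 2\le l\le6).$$
By (5.3) and the choice of $\Xi$, the zero set of $\Psi$ in $S$ is $Z_3$.

*Step 3: passing to distances.* Up to an additive constant, $\Psi$ is a linear combination of functions $\sqrt{\kappa-\langle b,x\rangle}$ with $b\ne0$. Their radicands are positive on $S$, so $\kappa>\varrho\|b\|$. For each of them, choose $s>1$ with $s+1/s=2\kappa/(\varrho\|b\|)$, and set $a:=s\varrho b/\|b\|$. Then $a\notin S$ and
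$$\|x-a\|^2=\frac{2s\varrho}{\|b\|}\big(\kappa-\langle b,x\rangle\big)\qquad\text{whenever }\|x\|=\varrho.$$
On the boundary of $S$, the function $\Psi$ thus differs by a constant from a function $f_1(x)=\sum_iw_i\|x-a_i\|$ with all $a_i\notin S$.

Take $\beta>\sum_i|w_i|$ and set $f(x):=f_1(x)-\beta\|x\|$. This function is strictly decreasing along every ray from the origin, so its minimizers over $S$ lie on the boundary. There $f-\Psi$ is constant. The solution set is therefore $Z_3$. $\square$

These problems satisfy the assumption $\Omega_i\cap S=\emptyset$ under which the algorithm of [2] is formulated.

**Corollary 5.3.**

(i) *Every nonempty closed smooth manifold is diffeomorphic to the solution set of a problem (1.2) in which $S$ is a ball.*

(ii) *Every set obtained in Theorem 5.2 is also the solution set of a problem (1.1) with $S=\mathbb R^n$ in which one target is a ball and all the others are points.*

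(iii) *A topological space is homeomorphic to the solution set of a problem (1.2) with a nonempty compact convex semialgebraic constraint set if and only if it is homeomorphic to a nonempty finite simplicial complex.*

**Proof.** (i) Combine Theorem 5.2 with the Nash-Tognoli theorem.

(ii) We use the majority argument of [2, Proposition 3.8]. Take $f$ and the ball $S$ from Theorem 5.2, and let $\alpha$ exceed a Lipschitz constant of $f$. Projecting any $x\notin S$ onto $S$ strictly decreases $f+\alpha d(\cdot;S)$. So the minimizers of this function over $\mathbb R^n$ are those of $f$ over $S$.

(iii) Necessity holds because the solution set is nonempty, compact and semialgebraic. Conversely, given a complex $\mathcal K$ with vertices $1,\dots,k$, apply Theorem 5.2 to
$$Z=\Big\{z\in\mathbb R^k\ \Big|\ \|z\|^2=1,\ \prod_{i\in\sigma}z_i=0\text{ for every nonface }\sigma\text{ of }\mathcal K\Big\}.$$
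Add the constraints $x_1,\dots,x_k\ge0$. The new solution set is the graph of $\pi$ over the nonempty set $Z\cap\mathbb R^k_+$. Radial projection onto the standard simplex maps $Z\cap\mathbb R^k_+$ homeomorphically onto the geometric realization of $\mathcal K$. $\square$

Theorem 4.3 and Corollary 5.3(ii) show how much changes when targets are allowed to be sets. With point targets alone, an unconstrained problem never has a surface of solutions. With one ball among the targets, every nonempty compact real algebraic set occurs.
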